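# On the Role of Closed-Set Accuracy in Open-Set Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an accurate classifier is enough to detect inputs from classes that it has never seen. Experiments show a strong correlation between these two abilities, while the general theory of out-of-distribution detection is largely negative. We determine the minimax answer, up to absolute constants, when classes are drawn independently from an unknown population and each class is scored from its own examples. The answer depends on the number of examples with which accuracy is measured. If the one-shot error is $\varepsilon$, then $m$ samples per known class yield an AUROC of at least $1-2\varepsilon-2/m$, with no outlier data. With two or more shots, even an arbitrarily accurate nearest-mean classifier leaves every learner with constant detection error. In that case, for $l$ known classes, order $l/\beta$ outlier classes are necessary and sufficient for a false acceptance rate of $\beta$. We also give bounds, tight up to a logarithmic factor, for similarities learned on the known classes.

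## 1 Introduction

A deployed classifier will meet inputs that belong to none of its training classes. Open-set recognition (Scheirer et al., 2013) asks it to reject these inputs and to keep accepting the others. The difficulty is that the classes to be rejected are absent at training time. Indeed, Fang et al. (2024) showed that in general no learner can solve this problem from in-distribution data. A common remedy is to collect auxiliary outlier classes (Hendrycks et al., 2019).

Experiments suggest a more optimistic picture. On benchmarks that split a pool of classes into known and unknown ones, Vaze et al. (2022) found that detection performance closely follows accuracy on the known classes. They asked whether a good closed-set classifier is all that open-set recognition needs. To our knowledge, it has remained open what accuracy alone guarantees, whether the guarantee can be achieved without outliers, and how many outliers are required otherwise.

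**Contributions.** We formulate these questions as a minimax problem and solve it. The learner has $l$ known classes, $r\ge0$ auxiliary classes, and $m$ samples from each. It is given a classifier whose $n$-shot error is at most $\varepsilon$. With $\rho=l/(l+r)$, the optimal worst-case guarantees have the following orders.

| | $1-\mathrm{AUROC}$ | Larger of the two error rates |
|---|---|---|
| $n=1$ | $\varepsilon+\rho/m$ | $\sqrt\varepsilon+\min\{\rho,1/m\}$ |
| $n\ge2$ | $\varepsilon+\sqrt{\varepsilon/l}+\rho$ | $\sqrt\varepsilon+\rho$ |

Without outliers we have $\rho=1$, so one-shot accuracy suffices and two-shot accuracy does not. The upper bounds need no margin, calibration or geometry. The lower bounds hold already for the Euclidean nearest-mean classifier. We also determine the full trade-off between the two error rates. Finally, we show that learning the similarity from a family of dimension $d$ costs an additional $d/l$, up to a factor of $\log l$.

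Section 2 introduces the model, and Section 3 the two notions of accuracy that drive the analysis. Section 4 presents the results and Section 5 concludes. The proofs are in the appendix.

### 1.1 Other Related Work

The closest learning-theoretic results are those of Fang et al. (2024) and Garov and Chaudhuri (2025). They obtain learnability by restricting the domain, the densities or the supports of the two distributions. Liu et al. (2018) give PAC guarantees when an unlabeled sample containing outliers is available. These results do not bound the detection error in terms of the closed-set error.

We take the model of independently sampled classes from Zheng et al. (2018) and Galanti et al. (2022). From the former we use the moment formula (1) below. From the latter we use the technique of applying uniform convergence with classes as the data points. Slavutsky and Benjamini (2021) distinguish between ranking classes for an input and ranking inputs for a class. In biometrics, identification and verification performance are known to be related under homogeneity assumptions (Bolle et al., 2005) and to diverge without them (DeCann and Ross, 2012). Those works evaluate a given score, whereas we optimize over all learners.

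Our detectors combine two established devices: normalization against a cohort of other classes (Auckenthaler et al., 2000), and conformal ranks within a class (Vovk et al., 2005; Hechtlinger et al., 2018). Rank arguments control one of the two error rates, as in the false acceptance guarantee of Khazem (2026). Here we control both.

## 2 Problem Setup

A *class* is a distribution on an input space $\mathcal X$, and a *population* $\mathcal D$ is a distribution over classes. Let $P_0,P_1,P_2,\dots$ be i.i.d. from $\mathcal D$. Fix integers $l\ge2$, $r\ge0$ and $m\ge n\ge1$, and put
$$L=l+r,\qquad \rho=l/L.$$
Classes $1,\dots,l$ are *known*, classes $l+1,\dots,L$ are *auxiliary*, and class $0$ is *novel*.

The learner receives $m$ labeled i.i.d. samples from each of $P_1,\dots,P_L$. It does not know $\mathcal D$, and it may be randomized. It returns a function $h:\mathcal X\to\mathbb R$, whose large values indicate a known class.

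To evaluate $h$, draw $C$ uniformly from $[l]$, and draw fresh points $X_{\rm in}\sim P_C$ and $X_{\rm out}\sim P_0$. The *ranking loss* is
$$R=\Pr[h(X_{\rm out})>h(X_{\rm in})]+\tfrac12\Pr[h(X_{\rm out})=h(X_{\rm in})].$$
When $h$ takes values in $\{0,1\}$, its *false rejection* and *false acceptance* rates are
$$\mathrm{FR}=\Pr[h(X_{\rm in})=0],\qquad \mathrm{FA}=\Pr[h(X_{\rm out})=1].$$
These probabilities include the draw of the classes and the training data. Thus $1-R$ is the AUROC of the trained detector, averaged over random splits.

**Notation.** We write $[k]=\{1,\dots,k\}$, use $\operatorname{Avg}$ for an average over a finite set, and use $\asymp$ for equality up to absolute constant factors. The symbols $e_t$, $e_g$ and $e_{g,t}$ denote orthonormal vectors in the Hilbert space $\ell^2$. All functions, suprema and selections are assumed measurable.

## 3 Classification and Retrieval

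An *$n$-shot score* is a function $s:\mathcal X\times\mathcal X^n\to\mathbb R$. It assigns a query $x$ to the class whose support set $S$ maximizes $s(x,S)$. The main example is the *nearest-mean score* $s(x,S)=-\|x-\operatorname{Avg}S\|^2$ on $\ell^2$, applied to the output of a feature map.

Let $S_j\sim P_j^n$ and $X_j\sim P_j$ be drawn independently given the classes. The *classification error* and the *retrieval error* against $k$ competitors are
$$\mathrm{err}_k(s)=\Pr\Big[\max_{j\in[k]}s(X_0,S_j)\ge s(X_0,S_0)\Big],$$
$$\mathrm{ret}_k(s)=\Pr\Big[\max_{j\in[k]}s(X_j,S_0)\ge s(X_0,S_0)\Big].$$
In the first task a query must find its support set. In the second a support set must find its query.

Let $q$ be the conditional probability, given $(X_0,S_0)$, that a single competitor ties or wins. As observed by Zheng et al. (2018), independence of the competitors gives
$$\mathrm{err}_k(s)=\mathbb E[1-(1-q)^k].\tag{1}$$
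Hence $\mathrm{err}_k$ is nondecreasing in $k$, and $\mathrm{err}_k/k$ is nonincreasing. In particular, $\mathrm{err}_l$ is within a factor $l/(l-1)$ of the expected closed-set error on the $l$ known classes. Since $1-(1-q)^l\ge\frac12\min\{1,lq\}$, we also have
$$\mathbb E\min\{1,\lambda lq\}\le2\max\{1,\lambda\}\,\mathrm{err}_l(s)\qquad\text{for all }\lambda>0.\tag{2}$$
The same statements hold for $\mathrm{ret}_k$, with its own $q$.

For $n=1$, queries and supports can be exchanged. Therefore the transposed score $s^\top(x,z)=s(z,x)$ satisfies
$$\mathrm{ret}_k(s^\top)=\mathrm{err}_k(s).\tag{3}$$
This identity is the source of the difference between one shot and two.

Fix $\varepsilon\in(0,1]$. A population is *admissible* for $s$ if $\mathrm{err}_l(s)\le\varepsilon$. A pair $(\alpha,\beta)$ is *attainable* for $s$ if a single learner has $\mathrm{FR}\le\alpha$ and $\mathrm{FA}\le\beta$ on all admissible populations. We write $R^*(s)$ for the infimum over learners of the worst-case ranking loss on admissible populations. The learner may depend on $s$ and on all the parameters.

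## 4 Detection of Unseen Classes

We first give two detectors, one based on classification and one on retrieval. We then show that together they are optimal. Below, $S_j$ denotes the first $n$ training samples of class $j$, and $Z_j$ denotes the first of these.

### 4.1 Detection with Auxiliary Classes

The first detector asks how highly the best known class ranks among all $L$ classes. Define
$$b(x,c)=\#\{j\in[L]\setminus\{c\}:s(x,S_j)\ge s(x,S_c)\},\qquad h(x)=-\min_{c\in[l]}b(x,c).$$

**Proposition 1.** *Suppose that $\mathrm{err}_l(s)\le\varepsilon$. Then $h$ has*
$$R\le4\varepsilon+3\sqrt{\varepsilon/l}+2\rho.$$
*If $\alpha,\beta\in(0,1]$ satisfy $\alpha\beta\ge4\varepsilon$ and $\beta\ge\rho$, then a fixed threshold on $h$ gives $\mathrm{FR}\le\alpha$ and $\mathrm{FA}\le\beta$.*

The proof is in Appendix A. A learner who knows the population can simulate arbitrarily many auxiliary classes. An accurate classifier therefore always implies that a good detector *exists*. The question is whether it can be learned when $r$ is small.

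### 4.2 Detection from the Known Classes

The second detector lets each known class rank the input. Put $\mu=m-n+1$ and $\varphi_c=s(\cdot,S_c)$. Call the remaining $\mu-1$ samples of class $c$ its *calibration points*. Define
$$a_c(x)=\#\{\text{calibration points }z\text{ of class }c:\ \varphi_c(z)\le\varphi_c(x)\},$$
$$b_c(x)=\#\{j\in[L]\setminus\{c\}:\ \varphi_c(Z_j)\ge\varphi_c(x)\},$$
and
$$\tau_c(x)=\begin{cases}a_c(x)&\text{if }b_c(x)=0,\\-b_c(x)&\text{otherwise,}\end{cases}\qquad h(x)=\max_{c\in[l]}\tau_c(x).$$
An input must first beat the representatives of all other classes. It is then graded by how many true members it matches or beats. The first test prevents a few diffuse classes from accepting everything.

**Proposition 2.** *Suppose that $\mathrm{ret}_l(s)\le\varepsilon$. Then $h$ has $R\le9\varepsilon+2\rho/\mu$. For $r=0$,*
$$R\le2\varepsilon+2/\mu.$$
*If $\alpha,\beta\in(0,1]$ satisfy $\alpha\beta\ge4\varepsilon$ and $\alpha\ge2/\mu$, then a fixed threshold on $h$, built without auxiliary classes, gives $\mathrm{FR}\le\alpha$ and $\mathrm{FA}\le\beta$.*

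The proof is in Appendix B. By (3), the proposition applies with $\mu=m$ to the transpose of any accurate one-shot score. For larger $n$, it identifies retrieval error as a quantity that does certify detection without outliers.

### 4.3 The Minimax Rates

Neither detector can be improved in order.

**Proposition 3.** *Let $s$ be the $n$-shot nearest-mean score, and suppose that $(\alpha,\beta)\in(0,1/8]^2$ is attainable for $s$. Then:*

1. *$\alpha\beta\ge\varepsilon/256$.*
2. *If $n\ge2$, then $\beta\ge\rho/32$.*
3. *If $n=1$, then $\beta\ge\rho/64$ or $\alpha\ge1/(32m)$.*

*Moreover,*
$$R^*(s)\ge\begin{cases}\max\{\varepsilon/4,\ \rho/(2048m)\}&\text{if }n=1,\\ \max\{\varepsilon/4,\ \sqrt{\varepsilon/(8l)},\ \rho/256\}&\text{if }n\ge2.\end{cases}$$

The proof is in Appendix C. The obstruction for $n\ge2$ is a tight class lying inside a looser one. Two samples of the tight class reveal that it is tight, so the nearest-mean rule separates the two classes. A single sample of it, however, looks exactly like another member of the loose class. More training samples from the loose class do not help.

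Propositions 1–3 and identity (3) give our main result.

**Theorem 1.** *For all $l\ge2$, $r\ge0$, $m\ge n\ge1$ and $\varepsilon\in(0,1]$,*
$$\sup_sR^*(s)\asymp\begin{cases}\varepsilon+\rho/m&\text{if }n=1,\\ \varepsilon+\sqrt{\varepsilon/l}+\rho&\text{if }n\ge2,\end{cases}$$
*where the supremum is over all input spaces and $n$-shot scores. A pair $(\alpha,\beta)\in(0,1/8]^2$ is attainable for every score if*
$$\alpha\beta\ge4\varepsilon\quad\text{and}\quad\big[\ \beta\ge\rho,\ \text{ or }\ n=1\text{ and }\alpha\ge2/m\ \big].$$
*It is attainable for every score only if the same conditions hold with $\varepsilon/256$, $\rho/64$ and $1/(32m)$ as the three right-hand sides.*

Taking $\alpha=\beta$ gives the last column of the table in Section 1. The theorem also gives the price of outlier exposure. For $n\ge2$ and small $\beta$, order $l/\beta$ auxiliary *classes* are required, however many samples each contains.

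### 4.4 Learning the Similarity

So far the score was fixed in advance. We now learn it from the same known classes on which the detector is built. Let $\mathcal S$ be a family of one-shot scores. Its *comparison dimension* is the VC dimension of the sets
$$\{(z,x,x'):s(z,x)\ge s(z,x')\},\qquad s\in\mathcal S.$$
For example, it is at most $p(p+1)/2$ for Mahalanobis similarities on $\mathbb R^p$.

**Proposition 4.** *Let $r=0$ and $d\ge1$. There are absolute constants $c_0,C_0>0$ with the following properties.*

1. *If $\mathcal S$ has comparison dimension at most $d$, then there is a learner that satisfies, on every population,*
$$R\le C_0\Big(\inf_{s\in\mathcal S}\mathrm{err}_l(s)+\frac1m+\frac{d\log l}{l}\Big).$$
2. *If $d\le l$, then there is a family $\mathcal S$ of comparison dimension at most $6d$ such that, for every $\varepsilon\in(0,1]$, every learner has*
$$R\ge c_0\Big(\varepsilon+\frac1m+\frac dl\Big)$$
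*on some population with $\inf_{s\in\mathcal S}\mathrm{err}_l(s)\le\varepsilon$.*

The proof is in Appendix D. The three terms measure the quality of the family, the number of samples per class and the number of classes. No one of these resources can replace another.

## 5 Conclusions

When classes are sampled independently, an accurate closed-set classifier guarantees that a good detector exists. One-shot accuracy also guarantees that such a detector can be learned without outliers, because one-shot classification is retrieval in reverse. With more shots this guarantee fails, and the number of outlier classes must be a large multiple of the number of known ones. Our upper bounds concern classifiers that score each class from its own support set. Jointly trained classification heads, the optimal constants, and the logarithm in Proposition 4 remain to be studied.

## References

- R. Auckenthaler, M. Carey and H. Lloyd-Thomas. Score normalization for text-independent speaker verification systems. *Digital Signal Processing*, 2000.
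- R. Bolle, J. Connell, S. Pankanti, N. Ratha and A. Senior. The relation between the ROC curve and the CMC. *AutoID*, 2005.
- B. DeCann and A. Ross. Can a "poor" verification system be a "good" identification system? A preliminary study. *WIFS*, 2012.
- Z. Fang, Y. Li, F. Liu, B. Han and J. Lu. On the learnability of out-of-distribution detection. *JMLR*, 2024.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.
- K. Garov and K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821, 2025.
- Y. Hechtlinger, B. Póczos and L. Wasserman. Cautious deep learning. arXiv:1805.09460, 2018.
- D. Hendrycks, M. Mazeika and T. Dietterich. Deep anomaly detection with outlier exposure. *ICLR*, 2019.
- S. Khazem. Identities, not pairs: Distribution-free false-accept control for embedding-based verification. arXiv:2610.35277, 2026.
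- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- S. Liu, R. Garrepalli, T. Dietterich, A. Fern and D. Hendrycks. Open category detection with PAC guarantees. *ICML*, 2018.
- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.
- W. Scheirer, A. Rocha, A. Sapkota and T. Boult. Toward open set recognition. *IEEE TPAMI*, 2013.
- Y. Slavutsky and Y. Benjamini. Predicting classification accuracy when adding new unobserved classes. *ICLR*, 2021.
- S. Vaze, K. Han, A. Vedaldi and A. Zisserman. Open-set recognition: A good closed-set classifier is all you need? *ICLR*, 2022.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- C. Zheng, R. Achanta and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *JMLR*, 2018.

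## A Proof of Proposition 1

We use the standard rank bound of conformal prediction (Vovk et al., 2005).

**Lemma 1.** *If $W_1,\dots,W_k$ are exchangeable real random variables and $b\ge0$, then*
$$\Pr\big[\#\{j\ne1:W_j\ge W_1\}\le b\big]\le(b+1)/k.$$

*Proof.* At most $b+1$ indices $i$ satisfy $\#\{j\ne i:W_j\ge W_i\}\le b$, as one sees by considering such an index with the smallest $W_i$. The claim follows by exchangeability. ∎

*Proof of Proposition 1.* By symmetry we may take $C=1$. Let $B=b(X_{\rm in},1)$, so that $h(X_{\rm in})\ge-B$. Given $(X_{\rm in},S_1)$, the variable $B$ is binomial with parameters $L-1$ and $q$.

**Error rates.** Let $j=\lfloor\beta/\rho\rfloor$, so that $\beta/2\le j\rho\le\beta$. Accept $x$ if $h(x)\ge1-j$. Lemma 1 and a union bound over $c\in[l]$ give $\mathrm{FA}\le lj/L\le\beta$. Markov's inequality, applied conditionally, and (2) give
$$\mathrm{FR}\le\Pr[B\ge j]\le\mathbb E\min\Big\{1,\frac{lq}{j\rho}\Big\}\le\frac{2\varepsilon}{j\rho}\le\frac{4\varepsilon}\beta\le\alpha.$$

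**Ranking loss.** If $h(X_{\rm out})\ge h(X_{\rm in})$, then $b(X_{\rm out},c)\le B$ for some $c\in[l]$.

First consider $c\ge2$. The variable $B$ is symmetric in $S_2,\dots,S_L$, so the values $s(X_{\rm out},S_j)$, $j\ge2$, remain exchangeable given $B$. By Lemma 1,
$$\Pr[b(X_{\rm out},c)\le B\mid B]\le\frac{B+1}{L-1}.$$
By Jensen's inequality and (2), the classes $c\ge2$ together contribute at most
$$\mathbb E\min\Big\{1,\frac{(l-1)(B+1)}{L-1}\Big\}\le\rho+\mathbb E\min\{1,lq\}\le\rho+2\varepsilon.$$

For $c=1$, put $u=\sqrt{2\varepsilon/l}$. Lemma 1, Markov's inequality and (2) give
$$\Pr[b(X_{\rm out},1)\le B]\le\Pr[b(X_{\rm out},1)\le uL]+\Pr[B>uL]\le\Big(u+\frac1L\Big)+(2\varepsilon+u).$$
Adding the two contributions and using $1/L\le\rho$ proves the bound. ∎

## B Proof of Proposition 2

**Lemma 2.** *Fix a class $c$. Let $Y_1,\dots,Y_k$ be single samples from $k$ other independent classes. Let $E$ be the event that $Y_1$ is the unique maximizer of $\varphi_c$ among them. Then:*

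1. *For every $j\ge1$, $\ \Pr[E,\ a_c(Y_1)\ge j]\le\mu\,\mathrm{ret}_k(s)/(kj)$.*
2. *Let $A$ be a nonnegative integer random variable, independent of class $c$, its samples and the $Y_i$. If $\Pr[A\le a]\le(a+1)/\mu$ for all $a\ge0$, then*
$$\Pr[E,\ a_c(Y_1)\ge A]\le\frac1k\Big(\frac1\mu+\mathrm{ret}_k(s)\Big).$$

*Proof.* Let $a^*=\max_ia_c(Y_i)$. Each calibration point is counted in $a^*$ with probability $\mathrm{ret}_k(s)$, so $\mathbb Ea^*=(\mu-1)\mathrm{ret}_k(s)$. By symmetry among the $Y_i$, the two probabilities are at most $\frac1k\Pr[a^*\ge j]$ and $\frac1k\Pr[A\le a^*]$, respectively. For the first, use Markov's inequality. For the second, use $\Pr[A\le a^*]\le\mathbb E[a^*+1]/\mu$. ∎

*Proof of Proposition 2.* Take $C=1$, and write $Z_0=X_{\rm out}$ and $A=a_1(X_{\rm in})$. Given $P_1$ and $S_1$, the point $X_{\rm in}$ and the calibration points of class 1 are i.i.d. Lemma 1, applied to $-\varphi_1$, gives $\Pr[A\le a]\le(a+1)/\mu$.

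**Error rates.** Discard the auxiliary classes, so that $L=l$. Let $j=\lfloor\alpha\mu/2\rfloor\ge\alpha\mu/4$, and accept $x$ if $h(x)\ge j$. Since $\varepsilon\le\alpha/4$,
$$\mathrm{FR}\le\Pr[b_1(X_{\rm in})\ge1]+\Pr[A\le j-1]\le\varepsilon+j/\mu\le\alpha.$$
Part 1 of Lemma 2 with $k=l$, summed over $c\in[l]$, gives $\mathrm{FA}\le\mu\varepsilon/j\le4\varepsilon/\alpha\le\beta$.

**Ranking loss.** Let $H=\{h(Z_0)\ge\tau_1(X_{\rm in})\}$, so that $R\le\Pr[H]$. Define
$$B=\#\{j\in\{0,2,\dots,L\}:\varphi_1(Z_j)\ge\varphi_1(X_{\rm in})\},\qquad J_c=\{0,\dots,L\}\setminus\{1,c\}.$$
Given $(X_{\rm in},S_1)$, the variable $B$ is binomial with parameters $L$ and $q$, where $q$ now refers to retrieval.

*Case $B\ge1$.* We have $\tau_1(X_{\rm in})\ge-B$, so $H$ implies $b_c(Z_0)\le B$ for some $c\in[l]$. For each $c$, the values $\varphi_c(Z_j)$, $j\in J_c$, are exchangeable given $B$, and $|J_c|\ge L-1$. Lemma 1, Jensen's inequality and (2) yield
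$$\Pr[H,\ B\ge1]\le\mathbb E\Big[\mathbb 1_{B\ge1}\min\Big\{1,\frac{l(B+1)}{L-1}\Big\}\Big]\le\mathbb E\min\Big\{1,\frac{4lB}L\Big\}\le8\varepsilon.$$
When $r=0$, we use instead $\Pr[B\ge1]=\mathrm{ret}_l(s)\le\varepsilon$.

*Case $B=0$.* Now $\tau_1(X_{\rm in})=A$. Hence $H$ implies that $b_c(Z_0)=0$ and $a_c(Z_0)\ge A$ for some $c\in[l]$.

For $c\ge2$, apply part 2 of Lemma 2 to the points indexed by $J_c$. Since $\mathrm{ret}_k/k$ is nonincreasing, these classes together contribute at most
$$\frac{l-1}{L-1}\Big(\frac1\mu+\mathrm{ret}_{L-1}(s)\Big)\le\frac\rho\mu+\varepsilon.$$

For $c=1$, let $M=\max_{j\in J_1}\varphi_1(Z_j)$. The event requires that $Z_0$ alone attains $M$, that $\varphi_1(X_{\rm in})>M$, and that no calibration value lies in $(M,\varphi_1(X_{\rm in})]$. Thus, among $X_{\rm in}$ and the $\mu-1$ calibration points, $X_{\rm in}$ alone has the smallest value above $M$. We may permute these $\mu$ points and, separately, the $L$ points indexed by $J_1$. The probability is therefore at most $1/(L\mu)\le\rho/\mu$.

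Adding the two cases gives both bounds. ∎

## C Proof of Proposition 3

### C.1 Bounds in Terms of $\varepsilon$

The two bounds in this subsection hold even if the learner knows the population. In both, $o(1)$ refers to $N\to\infty$ and accounts for coincidences between independently drawn indices in $[N]$.

**Noisy labels.** Let $a=8\alpha$ and $G=\lfloor l/(8\beta)\rfloor$. Then $a\le1$ and $G\ge\max\{l,\,l/(16\beta)\}$. For a *group* $g\in[G]$ and $t\in[N]$, put $x_{g,t}=e_g+e_{g,t}$. Let $U_g$ be uniform on $\{x_{g,t}:t\in[N]\}$. A class is a uniform pair $(g,t)$. It emits the *clean* point $x_{g,t}$ with probability $1-a$, and a draw from $U_g$ otherwise.

A query is at squared distance at most $2$ from its own support mean, and more than $3$ from a support mean in another group. Suppose that the query is clean and that $k\ge1$ of its $n$ support points are clean. Barring coincidences, its squared distance from its own support mean is
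$$1-\frac{2k}n+\frac{k^2+n-k}{n^2}<1,$$
while its squared distance from every competing mean exceeds $1$. An error therefore needs a competitor in the same group, together with a noisy query or an entirely noisy support. Hence
$$\mathrm{err}_l(s)\le2al/G+o(1)\le256\alpha\beta+o(1).$$

Let $\Lambda$ be the set of groups that contain a known class. Then $\mathbb E|\Lambda|\ge l-l^2/(2G)\ge l/2$. Let $h_g$ be the $U_g$-mass that the detector accepts. The novel point is uniform on all the $x_{g,t}$, so
$$\mathrm{FR}\ge\frac al\,\mathbb E\sum_{g\in\Lambda}(1-h_g),\qquad \mathrm{FA}\ge\frac1G\,\mathbb E\sum_{g\in\Lambda}h_g.$$
It follows that $(l/a)\mathrm{FR}+G\cdot\mathrm{FA}\ge l/2$. On the other hand, $(l/a)\alpha+G\beta\le l/4$. If $256\alpha\beta<\varepsilon$, the population is admissible for large $N$, which contradicts attainability. This proves item 1.

**Diffuse classes.** With probability $f$, a class is uniform on $\{e_1,\dots,e_N\}$. Otherwise it is a point mass at a uniformly chosen $e_t$.

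Barring coincidences, queries from point masses are classified correctly. A query from a diffuse class is at squared distance $1+1/n$ from each diffuse support mean, and $2$ from each other mean. Hence $\mathrm{err}_l(s)\le f+o(1)$ for all $n$, and $\mathrm{err}_l(s)\le lf^2+o(1)$ for $n\ge2$.

Given that $P_C$ is diffuse, $X_{\rm in}$ and $X_{\rm out}$ are i.i.d. and independent of the training data. Thus $R\ge f/2$. Taking $f=\varepsilon/2$ gives $R^*(s)\ge\varepsilon/4$. For $n\ge2$, taking $f=\sqrt{\varepsilon/(2l)}$ gives $R^*(s)\ge\sqrt{\varepsilon/(8l)}$.

### C.2 Populations with Prescribed Inner Products

A *blueprint* consists of a finite set $W$ of types, a population of distributions on $W$, and a symmetric function $\kappa:W\times W\to[0,1]$. The function $\kappa$ may be random, independently of the sampled classes and types.

We realize a blueprint in Euclidean space as follows. Let $V=W\times[M]$ and $p=|V|$. Define a $V\times V$ matrix $K$ with unit diagonal, and with entry $\kappa(w,w')/p$ between distinct elements of types $w$ and $w'$. This matrix is strictly diagonally dominant, hence positive definite. Represent the elements of $V$ by the columns of $UK^{1/2}$ in $\mathbb R^p\subset\ell^2$, where $U$ is an independent Haar-distributed orthogonal matrix. To sample from a class, draw a type and then a uniform index in $[M]$. Each value of $(\kappa,U)$ defines a population on $\ell^2$.

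The event that all sampled indices are distinct is independent of the types, and its probability tends to one as $M\to\infty$. On this event, a query of type $w$ is at squared distance $1+1/n-\sigma/p$ from the mean of a support with types $w_1,\dots,w_n$, where
$$\sigma=\frac2n\sum_i\kappa(w,w_i)-\frac1{n^2}\sum_{i\ne j}\kappa(w_i,w_j).\tag{4}$$
The nearest-mean rule therefore maximizes $\sigma$.

The *profile* of a test point is the vector of $\kappa$-values between its type and the types of the training points.

**Lemma 3.** *Let $\mathcal F$ be a $\sigma$-field in the blueprint experiment. Let $\Lambda\subset[l]$, vectors $(\pi_c)_{c\in\Lambda}$ and numbers $u,v\ge0$ be $\mathcal F$-measurable. Let $(I_c)_{c\in\Lambda}$ and $(O_c)_{c\in\Lambda}$ be two families of events in that experiment, each pairwise disjoint. Suppose that:*

- *the $\kappa$-values between training points are $\mathcal F$-measurable;*
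- *$X_{\rm in}$ has profile $\pi_c$ on $I_c$, and $X_{\rm out}$ has profile $\pi_c$ on $O_c$;*
- *$\Pr[I_c\mid\mathcal F]=u$ and $\Pr[O_c\mid\mathcal F]=v$;*
- *for $c\ne c'$, $\Pr[I_c\cap O_{c'}\mid\mathcal F]=uv$, and on this event the $\kappa$-value between the test points is $0$.*

*Then every learner satisfies, on average over $(\kappa,U)$ and as $M\to\infty$,*
$$R\ge(1-o(1))\,\tfrac12\,\mathbb E\big[uv|\Lambda|(|\Lambda|-1)\big].$$
*If $u$ and $v$ are positive constants, then also*
$$\mathrm{FR}/u+\mathrm{FA}/v\ge(1-o(1))\,\mathbb E|\Lambda|.$$

*Proof.* Condition on all indices being distinct, which costs the factor $1-o(1)$. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. After averaging over $U$, the law of any tuple of sampled points therefore depends only on their pairwise $\kappa$-values.

Given $\mathcal F$, a test point with profile $\pi_c$ is thus accepted with the same probability $h_c$, whether it is known or novel. We obtain
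$$\mathrm{FR}\ge u\,\mathbb E\sum_{c\in\Lambda}(1-h_c),\qquad\mathrm{FA}\ge v\,\mathbb E\sum_{c\in\Lambda}h_c,$$
which gives the second claim.

For $c\ne c'$, let $R_{cc'}$ be the expected ranking loss given $\mathcal F$ and $I_c\cap O_{c'}$. The Gram matrices for $(c,c')$ and $(c',c)$ differ only by exchanging the two test points. Hence $R_{cc'}+R_{c'c}=1$. Summing over ordered pairs gives the first claim. ∎

In the next two constructions, every realization is admissible once $N$ and $M$ are large. Bounds on averages over $(\kappa,U)$ therefore bound the worst case, and we let $M\to\infty$.

### C.3 Two or More Shots

Take $G=2L$ groups, each with $N$ *host* types and $N$ *guest* types, where $N\ge2L$ is even. A class is a point mass at a uniformly chosen type. Set $\kappa=0$ across groups. Within a group, set
$$\kappa(w,w')=\begin{cases}1&\text{if }w=w'\text{ is a guest},\\0&\text{if }w\ne w'\text{ are both hosts},\\1/2&\text{otherwise.}\end{cases}$$

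Let $\theta=1-1/n$, which is positive because $n\ge2$. For a query of type $w$ and a support of type $w'$, (4) reads $\sigma=2\kappa(w,w')-\theta\kappa(w',w')$.

- A host query gives $1-\theta/2$ to its own type, $1-\theta$ to guests in its group, and at most $0$ to all other types.
- A guest query gives $2-\theta>1$ to its own type, and at most $1$ to all other types.

Errors thus require a repeated type or index, and $\mathrm{err}_l(s)\to0$ as $N,M\to\infty$.

Let $\mathcal F$ be generated by the training types. Let $\Lambda$ consist of the known classes that are hosts and whose group contains no other host among the $L$ training classes. Union bounds give
$$\Pr[1\in\Lambda]\ge\frac12\Big(1-\frac L{2G}\Big)=\frac38,\qquad\Pr[1,2\in\Lambda]\ge\frac14\Big(1-\frac{L-1}G\Big)\ge\frac18.$$

For $c\in\Lambda$, let $I_c=\{C=c\}$. Select $N/2$ guest types in the group of $c$ that are absent from the training data. Let $O_c$ be the event that $X_{\rm out}$ has one of these types. On either event, the profile is $1/2$ at the training points of this group and $0$ elsewhere.

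Lemma 3 applies with $u=1/l$ and $v=1/(8L)$. It gives $\alpha+8\beta/\rho\ge3/8$, which implies item 2 because $\alpha\le1/8$. It also gives
$$R^*(s)\ge\frac1{16lL}\cdot\frac{l(l-1)}8\ge\frac\rho{256}.$$

### C.4 One Shot

Take $G=4L$ groups and $N\ge2$. A class is a uniform pair $(g,t)\in[G]\times[N]$. It has two types: it emits its *fringe* type with probability $1/(4m)$, and its *core* type otherwise. Each group receives an independent fair bit. Set $\kappa=0$ across groups. Within a group, define $\kappa$ by the following table.

| | Same $t$, both core | Same $t$, not both core | Different $t$ |
|---|---|---|---|
| Bit 0 | $1$ | $1/2$ | $0$ |
| Bit 1 | $1$ | $1$ | $1/2$ |

For either bit, a point is strictly closer to the points of its own class than to those of any other class. So $\mathrm{err}_l(s)\to0$ as $N,M\to\infty$.

Let $\Lambda$ consist of the known classes that are alone in their group among the $L$ training classes and have only core samples. Then $\Pr[1\in\Lambda]\ge(3/4)^2\ge1/2$ and $\Pr[1,2\in\Lambda]\ge1/4$.

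Let $\mathcal F$ be generated by the training types and by the bits of the groups that contain no member of $\Lambda$. The remaining bits do not affect the $\kappa$-values between training points. They are still independent and fair given $\mathcal F$. For $c\in\Lambda$, define two events:

- $I_c$: we have $C=c$, the point $X_{\rm in}$ is fringe, and the group of $c$ has bit 0.
- $O_c$: the point $X_{\rm out}$ comes from a different class in the group of $c$, and this group has bit 1.

On either event, the profile is $1/2$ at the samples of class $c$ and $0$ elsewhere.

Lemma 3 applies with $u=1/(8lm)$ and $v=(1-1/N)/(2G)\ge1/(16L)$. It gives $8m\alpha+16\beta/\rho\ge1/2$, which implies item 3. It also gives
$$R^*(s)\ge\frac1{256\,lLm}\cdot\frac{l(l-1)}4\ge\frac\rho{2048m}.$$
This completes the proof of Proposition 3. ∎

## D Proof of Proposition 4

### D.1 Upper Bound

We need a form of offset symmetrization (Liang et al., 2015).

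**Lemma 4.** *Let $Y_1,\dots,Y_k$ be independent. Let $\mathcal G$ be a family of binary functions $g(i,y)$ that has at most $\Pi$ patterns on any $2k$ arguments. Then*
$$\mathbb E\sup_{g\in\mathcal G}\operatorname{Avg}_{i\in[k]}\big(\mathbb Eg(i,Y_i)-3g(i,Y_i)\big)\le\frac{2\log\Pi}k.$$

*Proof.* Let $g_i$ and $g_i'$ be the values of $g$ at $Y_i$ and at an independent copy of $Y_i$. Apply Jensen's inequality, and exchange each pair according to an independent uniform sign $\xi_i$. Then $k$ times the left-hand side is at most
$$2\,\mathbb E\sup_g\sum_i\big[\xi_i(g_i'-g_i)-\tfrac12(g_i'+g_i)\big].$$
Since $(g_i'-g_i)^2\le g_i'+g_i$, the exponential of each summand has expectation at most one over $\xi_i$. The expected maximum over at most $\Pi$ patterns is therefore at most $\log\Pi$. ∎

**The learner.** We may assume $l\ge3$ and $m\ge2$, since otherwise the claim is trivial. Put $\mu=\min\{m-1,l\}$. From each class $c$, take an anchor $Z_c$, $\mu-1$ calibration points and a validation point $Y_c$. Split the classes into folds $F_1,F_2,F_3$, indexed modulo 3, each of size $k$ or $k+1$, where $k=\lfloor l/3\rfloor$.

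For $s\in\mathcal S$, define $a_c^s$ as in Section 4.2, using $\varphi_c=s(Z_c,\cdot)$. For $c\in F_i$, let
$$\tau_c^s(x)=\begin{cases}a_c^s(x)&\text{if }s(Z_c,x)>s(Z_c,Z_j)\text{ for all }j\in F_{i+1},\\-1&\text{otherwise.}\end{cases}$$
Let $h_i^s=\max_{c\in F_i}\tau_c^s$. This function does not depend on $F_{i+2}$, so that fold can play the role of the novel classes. The learner chooses $\hat s$ to minimize
$$\Phi(s)=\sum_{i=1}^3\operatorname{Avg}_{c\in[l],\,j\in F_{i+2}}\mathbb 1\big[h_i^s(Y_j)\ge\tau_c^s(Y_c)\big],$$
and returns $\max_ih_i^{\hat s}$.

**Uniform convergence.** Let $\Pr'$ denote probability over $C$ and the test points, given the known classes and the training data. Then $R\le\mathbb E\Psi(\hat s)$, where
$$\Psi(s)=\sum_{i=1}^3{\Pr}'\big[h_i^s(X_{\rm out})\ge\tau_C^s(X_{\rm in})\big].$$
With suprema over $s\in\mathcal S$ and $t\in\{-1,\dots,\mu-1\}$, define
$$D_i=\sup_{s,t}\Big({\Pr}'[h_i^s(X_{\rm out})\ge t]-3\operatorname{Avg}_{j\in F_{i+2}}\mathbb 1[h_i^s(Y_j)\ge t]\Big),\qquad i\in[3],$$
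$$D_{\rm in}=\sup_{s,t}\Big({\Pr}'[\tau_C^s(X_{\rm in})\le t]-3\operatorname{Avg}_{c\in[l]}\mathbb 1[\tau_c^s(Y_c)\le t]\Big).$$
Under $\Pr'$, the point $X_{\rm out}$ is independent of $(C,X_{\rm in})$. Applying the two definitions in turn gives
$$\Psi(s)\le9\Phi(s)+9D_{\rm in}+D_1+D_2+D_3\qquad\text{for all }s\in\mathcal S.\tag{5}$$

The values of all the $\tau_c^s$ at any $2l$ points are determined by at most $4l^3$ comparisons. By Sauer's lemma (Sauer, 1972), these comparisons have at most $(4l^3+1)^d$ joint outcomes. There are at most $l+1$ thresholds $t$. We now apply Lemma 4 conditionally.

- For $D_i$, condition on the folds $F_i$ and $F_{i+1}$. The points $Y_j$, $j\in F_{i+2}$, are then i.i.d. copies of $X_{\rm out}$.
- For $D_{\rm in}$, condition on the classes and on all samples except the validation points. The points $Y_c\sim P_c$ are then independent.

Each of the four deviations thus has expectation $O(d\log l/l)$.

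**A fixed score.** Fix $s\in\mathcal S$ and write $\eta=\mathrm{err}_l(s)$. The terms of $\Phi(s)$ with $c=j$ form a fraction $1/l$ of each average. Consider a term with $c\ne j$.

We have $\Pr[\tau_c^s(Y_c)=-1]\le\eta$. Outside this event, $\tau_c^s(Y_c)$ equals $A=a_c^s(Y_c)$. The term can then equal one only if $\tau_{c'}^s(Y_j)\ge A$ for some $c'\in F_i$.

For $c'=c$, this has probability at most $1/(k+1)\le3/l$, by Lemma 1. For $c'\ne c$, apply part 2 of Lemma 2 and (3) to $Y_j$ and the anchors of $F_{i+1}\setminus\{c\}$. There are between $k$ and $l$ such points, so the probability is at most $(1/\mu+\eta)/k$. Since $|F_i|\le2k$,
$$\mathbb E\Phi(s)\le3\big(3\eta+2/\mu+4/l\big).$$
Combining this with (5), $\Phi(\hat s)\le\Phi(s)$ and $1/\mu\le2/m+1/l$ proves part 1. ∎

### D.2 Lower Bound

Let $\mathcal X=\ell^2\times[0,1]$, and call the last coordinate the *color*. For $\Theta\subset[0,1]$ with $|\Theta|\le d$, define
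$$s_\Theta\big((z,\omega),(x,\omega')\big)=-\|z-x\|-3\cdot\mathbb 1[\text{exactly one of }\omega,\omega'\text{ lies in }\Theta].$$
On $6d$ triples, the comparisons depend only on the intersection of $\Theta$ with a set of at most $18d$ colors. There are at most $(18e)^d<2^{6d}$ such intersections. Hence the comparison dimension is less than $6d$.

The score $s_\emptyset$ is equivalent to the one-shot nearest-mean score. Proposition 3, with a constant color, therefore supplies the terms $\varepsilon$ and $1/m$. It remains to obtain the term $d/l$.

Take $G=4l$ groups. There are $d$ *families* of guest classes. Each family has total probability $1/(2l)$, spread uniformly over $N$ classes. The remaining probability, which is at least $1/2$, is uniform over host classes $(g,t)\in[G]\times[N]$. Every sample of a host belongs to its group $g$. Every sample of a guest chooses its group uniformly and independently. The type of a sample records its class and its group.

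Set $\kappa=1$ between samples of the same guest class. For all other pairs, set $\kappa=0$ across groups and between different hosts, and $\kappa=1/2$ otherwise. Realize this blueprint as in Appendix C.2.

Draw $\omega_1,\dots,\omega_d$ independently and uniformly from $[0,1]$. All samples of family $i$ have color $\omega_i$, and each host sample has a fresh uniform color. With $\Theta=\{\omega_1,\dots,\omega_d\}$, the penalty separates hosts from guests almost surely, and the distances separate the classes of each kind. Thus $\mathrm{err}_l(s_\Theta)\to0$ as $N,M\to\infty$.

Let $\mathcal F$ be generated by the training types and colors. Define $\Lambda$ and $I_c$ as in Appendix C.3. Let $J$ be the number of families absent from the training data. Let $O_c$ be the event that $X_{\rm out}$ belongs to an absent family and chooses the group of $c$. The conditions of Lemma 3 hold with $u=1/l$ and $v=J/(2lG)$.

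On $I_c\cap O_{c'}$, the two test colors are independent and uniform, and they are independent of $\mathcal F$ and of the vectors. The exchange argument in Lemma 3 is therefore unaffected by the colors.

A given family is absent with probability at least $1/2$. Given this, classes 1 and 2 are both hosts with probability at least $1/4$. They then both belong to $\Lambda$ with probability at least $1-2l/G=1/2$. Consequently,
$$R\ge(1-o(1))\,\frac{\mathbb E\big[J|\Lambda|(|\Lambda|-1)\big]}{16\,l^3}\ge(1-o(1))\,\frac{d\,l(l-1)}{256\,l^3}\ge(1-o(1))\,\frac d{512\,l}.$$
The largest of the three lower bounds is at least their average, which proves part 2. ∎
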